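# Consistent Kernel Ridge Regression for Arbitrary Designs: Exact Moment Conditions for Matérn Kernels and the Role of the Dimension

Claude

*Autonomous unpublished manuscript*

Let $Y_i=g(x_i)+\varepsilon_i$ be observed at points of $[0,1]^p$, and let

$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_i$$

be the kernel ridge (kriging, Gaussian process) estimate built on a fixed continuous kernel. This paper determines how many moments the estimate needs when the design is unrestricted. For the Matérn kernel of smoothness $\nu$ put $\gamma=\min\{2,\max\{1,2\nu+p-1\}\}$. With a constant ridge, the condition $q\ge\gamma$ is necessary and sufficient for $g_n(x)$ to be consistent for all $g$ in the reproducing kernel space, all fixed designs accumulating at $x$, and all independent centered errors dominated by a variable with finite $q$th moment. With a nonrandom ridge that is $o(n)$ and bounded away from zero, $g_n$ is consistent in $L^r$ for every law of $(X,Y)$ with $E|Y|^q<\infty$, where $1\le r\le q$, if and only if $q\ge\gamma$ and $r\le\gamma/(\gamma-1)$. For $p\ge3$ both statements hold with $\gamma=2$ for every universal kernel. For $p=2$ no universal kernel admits $q=1$, but one explicit kernel admits every $q>1$. The main tool is an extension of the Stroock–Varopoulos inequality to $(-\Delta)^m$, $1<m<3/2$.

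*AMS subject classifications:* Primary 62G08, 62G20; Secondary 46E22, 47B44.

*Key words and phrases:* linear smoother, kriging, Matérn kernel, fixed design, universal consistency, heavy tails, fractional Laplacian.

## 1. INTRODUCTION

Put $A=[0,1]^p$ and suppose that

$$Y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the design points $x_i\in A$ and the independent centered errors $\varepsilon_i$ may depend on $n$. Georgiev [4] developed the pointwise theory of the general linear smoother $g_n(x)=\sum w_{ni}(x)Y_i$ in this model. His consistency theorems assume

$$\sum_{i=1}^n|w_{ni}(x)|\le B,\tag{1.2}$$

and in return his weak law needs only a first moment of the errors. For random designs the corresponding theory is Stone's [14]. It shows that nearest neighbor estimates are consistent in $L^r$ whenever $E|Y|^r<\infty$, for each $r\ge1$ and each design distribution. The same is true of window estimates (Devroye and Wagner [3], Spiegelman and Sacks [11]).

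The present paper asks what becomes of these results for smoothers of spline type. Let $K$ be a continuous positive semidefinite kernel on $A$, with reproducing kernel Hilbert space $H$ and norm $\|\cdot\|$. Let $g_n$ minimize $\sum(Y_i-u(x_i))^2+\lambda_n\|u\|^2$ over $u\in H$. This is a linear smoother, whose weights solve

$$\sum_{i=1}^nK(x_j,x_i)w_{ni}(x)+\lambda_nw_{nj}(x)=K(x_j,x),\qquad j=1,\dots,n.\tag{1.3}$$

For constant $\lambda_n$ it is the kriging predictor, or the posterior mean under a Gaussian prior (Kimeldorf and Wahba [6]). In spatial statistics the standard kernels are those of Matérn (Stein [12]).

The weights (1.3) can change sign, and (1.2) is not available for general designs. Vazquez and Bect [16] showed that this is the gap in a consistency claim of Yakowitz and Szidarovszky [18] for kriging. Bounds of type (1.2) are known for certain kernel interpolants at quasi-uniform points (Hangelbroek, Narcowich and Ward [5]). For arbitrary designs the theory rests on second moments. Christmann and Steinwart [2] proved consistency in $L^2$ for all laws with $E Y^2<\infty$. Other exponents occur in [2] and in Köhler [7], but they come from changing the loss used in fitting, so that the estimate is no longer linear.

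We find the exact exponents for the linear estimate. For a Matérn kernel they depend only on the Sobolev order $m$ of $H$. The number of moments required is $1$ for $m\le1$, is $2m-1$ for $1\le m\le3/2$, and is $2$ for $m\ge3/2$. The largest admissible exponent of the loss is the conjugate number, and finite endpoints are included. We also determine the best that any universal kernel can do. The answer is different for $p=1$, $p=2$ and $p\ge3$.

The positive results for $1<m<3/2$ come from the inequality

$$\int_{R^p}|u|^{r-1}\operatorname{sgn}(u)\,(-\Delta)^mu\,dx\ge0,\qquad 2m-1\le r\le2,\quad u\in C_c^\infty(R^p).\tag{1.4}$$

For $m\le1$ and all $r>1$ this positivity is part of the Stroock–Varopoulos inequality [15], and it follows from the Markov property. That property is lost for $m>1$. Indeed, Langer and Maz'ya [8] proved that differential operators of order greater than two generate no contraction semigroups on $L^r$, $r\ne2$. The threshold $3/2$ is familiar from the work of Bourdaud and Meyer [1] on the map $u\mapsto|u|$. To our knowledge (1.4) is new.

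Section 2 states and discusses the results. Section 3 contains the proofs.

## 2. RESULTS

From now on $K$ is continuous, does not depend on $n$, and is *universal*, meaning that $H$ is dense in $C(A)$ (Steinwart [13]). The numbers $\lambda_n>0$ are nonrandom. Exponents $q,r$ lie in $[1,\infty)$, and a prime denotes the conjugate exponent, with $1'=\infty$. We write $K_x=K(\cdot,x)$ and

$$v_n(x)=K(x,x)-\sum_{i=1}^nw_{ni}(x)K(x_i,x)$$

for the kriging variance.

The Matérn kernel with smoothness $\nu>0$ and scale $\kappa>0$ is any positive multiple of

$$\int_{R^p}e^{i\xi\cdot(x-y)}(\kappa^2+|\xi|^2)^{-m}\,d\xi,\qquad m=\nu+p/2 .$$

It is universal, since $H$ contains the restrictions of all smooth functions. Its *critical exponent* is

$$\gamma=\min\{2,\max\{1,2m-1\}\}.\tag{2.1}$$

The following condition takes the place of (1.2): there is a constant $B$ such that, for all $n$, all designs, all $\lambda_n$ and all real $Y_1,\dots,Y_n$,

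$$\sum_{j=1}^n|g_n(x_j)|^r\le B^r\sum_{j=1}^n|Y_j|^r.\tag{2.2}$$

Every kernel satisfies it with $r=2$ and $B=1$.

THEOREM 1. *Let $K$ be a Matérn kernel. If $\gamma\le r\le\gamma'$, then* (2.2) *holds with $B=1$. If $\gamma\le r\le2$, then also*

$$\sum_{i=1}^n|w_{ni}(x)|^r\le\big(v_n(x)/\lambda_n\big)^{r-1}\tag{2.3}$$

*for every design and every $x\in A$.*

We turn to pointwise consistency in the model (1.1). A design *accumulates* at $x$ if

$$N_n(x,a)=\#\{i\le n:|x_i-x|\le a\}\to\infty\qquad\text{for all }a>0 .$$

As in [4], the errors are *uniformly bounded* by a variable $\varepsilon$ if $P\{|\varepsilon_i|\ge t\}\le P\{|\varepsilon|\ge t\}$ for all $i$, $n$ and $t>0$.

Let $\lambda_n=\lambda$ be constant. We say that the estimate has **property $P(q)$** if $g_n(x)\to g(x)$ in probability whenever $g\in H$, the design accumulates at $x\in A$, and the errors are independent, centered, and uniformly bounded by some $\varepsilon$ with $E|\varepsilon|^q<\infty$.

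THEOREM 2. *Let $K$ be a Matérn kernel and let $\lambda_n=\lambda$. Then $P(q)$ holds if and only if $q\ge\gamma$. If $q<\gamma$, there are a dense design sequence, a point $x$, and independent identically distributed symmetric errors with finite $q$th moment such that, for $g=0$, the sequence $g_n(x)$ is not bounded in probability.*

Next consider Stone's model. Here $(X_i,Y_i)$ are independent copies of $(X,Y)$, the variable $X$ has law $\mu$ on $A$, and $g(x)=E(Y\mid X=x)$. We allow any ridge with

$$\inf_n\lambda_n>0,\qquad\lambda_n/n\to0.\tag{2.4}$$

For $r\le q$, the estimate has **property $U(q,r)$** if

$$E\int|g_n-g|^r\,d\mu\to0$$

for every law of $(X,Y)$ with $E|Y|^q<\infty$.

THEOREM 3. *Let $K$ be a Matérn kernel, assume* (2.4), *and let $r\le q$. Then $U(q,r)$ holds if and only if*

$$q\ge\gamma\qquad\text{and}\qquad r\le\gamma'.$$

*The failures occur even with $Y=g(X)$. If $r>\gamma'$, then $\sup_nE\int|g_n|^rd\mu=\infty$ for some $\mu$ and some continuous $g$. If $q<\gamma$, then $\sup_nE\int|g_n|\,d\mu=\infty$ for some $\mu$ and some $g\in L^q(\mu)$.*

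EXAMPLE. Take $p=2$ and $\nu=1/4$. Pointwise consistency for all designs needs exactly $3/2$ moments, and $U(r,r)$ holds exactly for $3/2\le r\le3$. For the exponential kernel $e^{-\kappa|x-y|}$, which has $\nu=1/2$, property $U(r,r)$ holds for every $r\ge1$ on the line, but only for $r=2$ in the plane.

One may ask whether some other kernel, perhaps a nonstationary one, does better. On the line the exponential kernel already has all the properties $P(q)$ and $U(q,r)$. For the plane define

$$K(x,y)=\frac1{4\pi^2}\sum_{\xi\in Z^2}\frac{\cos(\xi\cdot(x-y))}{1+\psi(\xi_1)+\psi(\xi_2)},\qquad
\psi(\omega)=\int_0^1\Big(\omega^2-\frac{4\sin^2(h\omega/2)}{h^2}\Big)\log\frac1h\,\frac{dh}h.\tag{2.5}$$

THEOREM 4. *Let the ridge be constant in statements about $P(q)$, and let it satisfy* (2.4) *in statements about $U(q,r)$.*

(i) *If $p\ge3$, the conclusions of Theorems* 2 *and* 3 *hold with $\gamma=2$ for every universal kernel.*

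(ii) *If $p=2$, then $P(1)$ and $U(1,1)$ fail for every universal kernel.*

(iii) *If $p=2$, the kernel* (2.5) *is continuous and universal. It has $P(q)$ and $U(q,r)$ for all $q>1$ and all $r\le q$.*

Theorem 1 also gives an error bound for finite samples whose errors may have infinite variance.

COROLLARY. *For a Matérn kernel, any fixed design, $g\in H$, and independent centered errors,*

$$\big(E|g_n(x)-g(x)|^\gamma\big)^{1/\gamma}\le\|g\|\,v_n(x)^{1/2}+\big(2\max_iE|\varepsilon_i|^\gamma\big)^{1/\gamma}\big(v_n(x)/\lambda_n\big)^{1-1/\gamma}.$$

*Remark.* The counterexamples use irregular designs, which place many points near a level set of a function in $H$. They say nothing against regular designs, kernels that vary with $n$, or ridges chosen from the data.

## 3. PROOFS

Letters $c,C$ denote positive constants which may change from line to line. For a finite signed measure $\rho$ put $K\rho=\int K_y\,\rho(dy)$. For a finite measure $\tau$ and $f\in L^2(\tau)$, let $u=S_\tau f$ minimize $\|u\|^2+\int(f-u)^2d\tau$. It is characterized by

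$$\langle u,h\rangle=\int(f-u)h\,d\tau\quad(h\in H),\qquad\text{that is,}\qquad u=K\big((f-u)\tau\big).\tag{3.1}$$

Hence $S_\tau$ is a symmetric contraction on $L^2(\tau)$. We have $g_n=S_\tau f$, where $\tau=\lambda_n^{-1}\sum\delta_{x_i}$ and $f$ is the mean response at each design point. Thus a bound for $S_\tau$ on $L^r(\tau)$, uniform over finitely supported $\tau$, gives (2.2).

We use two standard consequences of (1.3). First, the weights minimize $\|K_x-\sum a_iK_{x_i}\|^2+\lambda_n\sum a_i^2$ over $(a_i)$, and the minimum is $v_n(x)\le K(x,x)$. Therefore, for $f\in H$ and $a>0$,

$$\Big|\sum w_{ni}(x)f(x_i)-f(x)\Big|\le\|f\|\,v_n(x)^{1/2},\qquad\sum w_{ni}^2(x)\le v_n(x)/\lambda_n,\tag{3.2}$$

$$v_n(x)\le\sup_{|y-x|\le a}\|K_y-K_x\|^2+\lambda_n/N_n(x,a).\tag{3.3}$$

Second, the function $u_z=K_z-\sum w_{ni}(z)K_{x_i}$ has $u_z(z)=v_n(z)$ and $u_z(x_i)=\lambda_nw_{ni}(z)$. If we keep the ridge and add $J$ observations at $z$ with response $y$, the estimate becomes

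$$g_n+\frac{\beta\,(y-g_n(z))}{1+\beta v_n(z)}\,u_z,\qquad\beta=J/\lambda_n,\tag{3.4}$$

as one checks in (3.1).

We also use the inequality of von Bahr and Esseen [17]: $E|\sum\eta_i|^q\le2\sum E|\eta_i|^q$ for independent centered $\eta_i$ and $1\le q\le2$.

Write $\varphi(s)=|s|^{r-1}\operatorname{sgn}s$. For a function $b\ge0$ on $(0,\infty)$ and a function $u$ of one variable, define

$$T_bu(x)=\int_0^\infty\Big(-u''(x)+\frac{u(x+h)-2u(x)+u(x-h)}{h^2}\Big)b(h)\,\frac{dh}h .$$

LEMMA 1. *Let $1<r<2$. Suppose that $h^{r-1}b(h)$ is nondecreasing and $\int_1^\infty b(h)\,dh/h<\infty$. Then*

$$\int\varphi(u)\,T_bu\,dx\ge0$$

*for every $u\in C_c^\infty(R)$, and for every smooth periodic $u$ when the integral is taken over a period.*

*Proof.* The bracket in $T_bu$ is at most $C\min(h^2,1)\|u\|_{C^4}$ in modulus, and $b(h)\le Ch^{1-r}$ for $h\le1$. Dominated convergence therefore permits three reductions. A compactly supported $u$ may be periodized, with period tending to infinity. A periodic $u$ may be taken to be a nonconstant trigonometric polynomial. Finally, $b$ may be replaced by $bI_{\{h>\epsilon\}}$, which satisfies the same hypotheses.

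Now $\beta=\int_0^\infty b(h)\,dh/h$ is finite. Since $u$ is piecewise monotone, $\varphi(u)$ is absolutely continuous. Put $\Gamma(a,a')=(a'-a)(\varphi(a')-\varphi(a))$. After integration by parts the assertion reads

$$J:=\int\!\!\int_0^\infty\Gamma\big(u(x),u(x+h)\big)\frac{b(h)}{h^3}\,dh\,dx\ \le\ \beta\int\varphi'(u)\,u'^2\,dx.\tag{3.5}$$

Define

$$k(h)=\int_h^\infty(y-h)\frac{b(y)}{y^3}\,dy,\qquad j(h)=\int_h^\infty k(y)\frac{dy}y .$$

The function $k$ is convex and nonincreasing, and $\int_0^\infty j=\int_0^\infty k=\beta/2$. Substituting $y=hy'$ in the two integrals shows that $h^rk(h)$, and then $h^rj(h)$, are nondecreasing.

*Step 1: crossings.* For $a<a'$,

$$\Gamma(a,a')=\iint_{a<s<t<a'}\big(\varphi'(s)+\varphi'(t)\big)\,ds\,dt .$$

Call an interval $I$ a *crossing* of $(s,t)$ if $u$ maps its endpoints onto $\{s,t\}$ and its interior into $(s,t)$. Distinct crossings of $(s,t)$ have disjoint interiors. If $u(x)$ and $u(x+h)$ lie on opposite sides of $[s,t]$, then $[x,x+h]$ contains a crossing. The pairs $(x,h)$ with $[x,x+h]\supset I$ have measure $k(|I|)$ under $b(h)h^{-3}dh\,dx$. Summing over crossings modulo the period, we obtain

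$$J\le\iint_{s<t}\big(\varphi'(s)+\varphi'(t)\big)\sum_Ik(|I|)\,ds\,dt.\tag{3.6}$$

*Step 2: comparison with linear functions.* Fix a crossing $I$. For $s<\sigma<t$ let $z_\sigma$ be the first point of $I$ at which $u=\sigma$. A change of variables on the monotone pieces gives $|I|\ge\int_s^td\sigma/|u'(z_\sigma)|$. By Jensen's inequality and the same change of variables,

$$k(|I|)\le\frac1{t-s}\int_s^tk\Big(\frac{t-s}{|u'(z_\sigma)|}\Big)d\sigma\le\frac1{t-s}\int_Ik\Big(\frac{t-s}{|u'(z)|}\Big)|u'(z)|\,dz .$$

The interiors of the crossings are disjoint subsets of $\{s<u<t\}$. Insert the last bound in (3.6). Integrate out $s$ in the term with $\varphi'(t)$, and $t$ in the term with $\varphi'(s)$. With $\sigma=u(z)$ and $V=|u'(z)|$, the result is

$$J\le\int V\int_0^\infty\big(\varphi'(\sigma+w)+\varphi'(\sigma-w)\big)\,j(w/V)\,dw\,dz .$$

Since $\int_0^\infty j(w/V)\,dw=V\beta/2$, inequality (3.5) will follow once we show that, for $\sigma\ne0$ and $V>0$,

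$$\int_0^\infty D(w)\,j(w/V)\,dw\le0,\qquad D(w)=|\sigma+w|^{r-2}+|\sigma-w|^{r-2}-2|\sigma|^{r-2}.\tag{3.7}$$

*Step 3: one change of sign.* By symmetry and scaling take $\sigma=1$. Then

$$\int_0^\infty D(w)w^{-r}dw=\int_{-\infty}^\infty\frac{|t|^{r-2}-1}{|t-1|^r}\,dt=0.$$

Indeed, the last integral converges absolutely because $1<r<2$, and the substitution $t\mapsto1/t$ turns it into its negative.

By convexity $D>0$ on $(0,1)$. On $(1,\infty)$ it decreases from $+\infty$ to $-2$. Thus $D$ is positive before some point $w_0$ and negative after it. The function $a(w)=w^rj(w/V)$ is nondecreasing. Hence the integral in (3.7) equals

$$\int_0^\infty D(w)w^{-r}\big(a(w)-a(w_0)\big)\,dw\le0.\qquad∎$$

LEMMA 2. *Let $1<r\le2$ and suppose that*

$$\int\varphi(K\rho)\,d\rho\ge0\qquad\text{for all finite signed measures }\rho.\tag{3.8}$$

*Then every $S_\tau$ is a contraction for the norms of $L^r(\tau)$ and $L^{r'}(\tau)$, and* (2.3) *holds.*

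*Proof.* Let $u=S_\tau f$ and take $\rho=(f-u)\tau$. By (3.1), $\int|u|^rd\tau\le\int f\varphi(u)\,d\tau$. Hölder's inequality gives the claim for $r$, and the symmetry of $S_\tau$ gives it for $r'$. Next take $\rho=\delta_x-\sum w_{ni}(x)\delta_{x_i}$. Then $K\rho=u_x$, and (3.8) says that $v_n(x)^{r-1}\ge\lambda_n^{r-1}\sum|w_{ni}(x)|^r$. ∎

*Proof of Theorem 1.* For $r=2$, (3.8) is positive semidefiniteness. The case $r=\gamma=1$ follows from the others by letting $r\downarrow1$. So it suffices to prove (3.8) for $1<r<2$ with $r\ge\gamma$. In particular $m<3/2$.

Call an operator $L$ *accretive* if $\int\varphi(u)Lu\,dx\ge0$ for all $u\in C_c^\infty(R^p)$. We claim that $L=(\kappa^2-\Delta)^m$ is accretive.

For $s\ge0$ the operators $e^{-t(s-\Delta)}$ are contractions on $L^r$. By Hölder's inequality, $1-e^{-t(s-\Delta)}$ is accretive. Integrating against $t^{-1-\alpha}dt$ shows that $(s-\Delta)^\alpha$ is accretive for $0<\alpha<1$. Dividing by $t$ and letting $t\downarrow0$ gives the case $\alpha=1$. This settles $m\le1$.

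Let $1<m<3/2$ and $b(h)=h^{2-2m}$. Lemma 1 applies, because $r\ge2m-1$. The Fourier symbol of $T_b$ is

$$\int_0^\infty\big(\omega^2-4h^{-2}\sin^2(h\omega/2)\big)h^{1-2m}dh=c|\omega|^{2m}.$$

Apply the lemma on every line parallel to a unit vector $\theta$, integrate over these lines, and average over $\theta$. The average of $|\theta\cdot\xi|^{2m}$ is $c|\xi|^{2m}$, so $(-\Delta)^m$ is accretive. This is (1.4). The claim now follows from

$$(\kappa^2-\Delta)^m=(-\Delta)^m+m\int_0^{\kappa^2}(s-\Delta)^{m-1}ds .$$

The operator $L$ is an automorphism of the Schwartz space, so its accretivity extends to Schwartz functions. Let $\rho_\epsilon\in C_c^\infty$ be a mollification of $\rho$. Then $u_\epsilon=K\rho_\epsilon$ is a Schwartz function with $Lu_\epsilon=c\rho_\epsilon$. Hence $\int\varphi(u_\epsilon)\rho_\epsilon\,dx\ge0$. Since $u_\epsilon\to K\rho$ uniformly, (3.8) follows. ∎

All the counterexamples come from the next lemma. It combines the smoothing property of the Radon transform (Natterer [9]) with Maurey's sampling argument (Pisier [10]).

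LEMMA 3. *Let $K$ be universal, let $G\subset A$ be finite, and let $Q\subset A\setminus G$ be a closed cube with nonempty interior. There are a finite set $Z\subset Q$ and, for all large $N$, points $y_1,\dots,y_{2N}\in Q\setminus Z$, a function $h_N\in C(A)$ with $|h_N|\le1$, and a number $M_N>0$ with the following properties.*

(a) *If $p\ge3$, then $M_N\ge cN^{1/2}$.*

(b) *If $p=2$, then $M_N\to\infty$ and $\limsup M_N/\log N=\infty$.*

(c) *If $K$ is a Matérn kernel and $1<\gamma_0<\gamma$, the choices can be made so that $M_N\ge cN^{1-1/\gamma_0}$.*

*In each of these cases, for every $a\in(0,1]$ and all sufficiently large $N$,*

$$\max_{z\in Z}|S_\tau h_N(z)|\ge caM_N\tag{3.9}$$

*for every measure $\tau$ supported on $G\cup\{y_1,\dots,y_{2N}\}$ such that*

$$\tau\ge a\sum_i\delta_{y_i},\qquad\tau\{y\}\ge a\,\tau(A)\quad(y\in G).\tag{3.10}$$

*Proof. Step 1: coordinates.* Put $d=\min(p,3)$. By universality, the span of $\{K_z:z\in G\cup Q\}$ is dense in $C(G\cup Q)$, and the kernel matrix of $G$ is invertible. We can thus find $f_0,\dots,f_d$ in this span which vanish on $G$ and which, on $Q$, are as close as we like to $1$ and to the first $d$ coordinate functions. We arrange that $1/2\le f_0\le2$ on $Q$. Let $Z$ be the finite set of centers in $Q$ that are used.

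Put $F=(f_1/f_0,\dots,f_d/f_0)$. On a suitable $d$-dimensional face of $Q$ this map is close to the identity. By Brouwer's theorem $F(Q)$ contains an open ball $W$, which we take disjoint from $F(Z)$. Let $\zeta:W\to Q$ be a Borel map with $F(\zeta(\xi))=\xi$, for example the lexicographically least preimage.

For a Matérn kernel with $p\le2$ we choose more carefully. Here $d=p$, and $F$ is smooth off $Z$. By Sard's theorem we may center $W$ at a regular value outside $F(\partial Q)$, shrink it, and take for $\zeta$ a smooth local inverse.

Let $\chi\ge0$ be smooth, compactly supported in $W$, and positive at the center $\xi_0$ of $W$. The $H$-valued function

$$\Phi(\xi)=\chi(\xi)\,K_{\zeta(\xi)}/f_0(\zeta(\xi))$$

on $R^d$ is bounded and has compact support.

*Step 2: two close hyperplanes.* For a unit vector $\theta$ let $R_\theta\Phi(s)$ be the integral of $\Phi$ over $\{\theta\cdot\xi=s\}$. When $d=1$ this means evaluation. The Fourier transform of $R_\theta\Phi$ at $t$ is $\hat\Phi(t\theta)$. Plancherel's theorem and polar coordinates give

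$$\iint\|R_\theta\Phi(s+\delta)-R_\theta\Phi(s)\|^2ds\,d\theta\le Ce(\delta),\qquad e(\delta)=\int\|\hat\Phi(\omega)\|^2\,\frac{\min(\delta^2|\omega|^2,1)}{|\omega|^{d-1}}\,d\omega .$$

We have $R_\theta\chi(s)\ge c$ whenever $s$ is close enough to $\theta\cdot\xi_0$. For each small $\delta$ we can therefore choose $\theta$ and a bounded $s$ such that $c_0=R_\theta\chi(s)$ and $c_1=R_\theta\chi(s+\delta)$ lie in $[c,C]$ and

$$\|R_\theta\Phi(s+\delta)-R_\theta\Phi(s)\|^2\le Ce(\delta).$$

Draw $N$ independent points from each of the hyperplanes $\theta\cdot\xi=s+\delta$ and $\theta\cdot\xi=s$, with densities proportional to $\chi$. Let $y_1,\dots,y_N$ and $y_{N+1},\dots,y_{2N}$ be their images under $\zeta$. The element

$$\ell=\sum_{i=1}^{2N}\alpha_iK_{y_i}=\frac{c_1}N\sum_{i\le N}\frac{K_{y_i}}{f_0(y_i)}-\frac{c_0}N\sum_{i>N}\frac{K_{y_i}}{f_0(y_i)}$$

has mean $R_\theta\Phi(s+\delta)-R_\theta\Phi(s)$ and variance at most $C/N$. Fix a realization with $\|\ell\|^2\le C(e(\delta)+1/N)$, and put

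$$M_N=\frac\delta{e(\delta)+1/N}.$$

*Step 3: the size of $M_N$.* In (a) and (b) take $\delta=N^{-1/2}$. For $d=3$ we have $e(\delta)\le C\delta^2$, which gives (a). For $d=2$,

$$\frac1{M_N}=\delta+\int\|\hat\Phi(\omega)\|^2\min\Big(\delta|\omega|,\frac1{\delta|\omega|}\Big)d\omega .$$

This tends to zero by dominated convergence. Also, $\sum_NN^{-1}\min(|\omega|/\sqrt N,\sqrt N/|\omega|)$ is bounded in $\omega$, so $\sum1/(NM_N)<\infty$. This gives (b).

In (c) we may assume $p\le2$, by (a). Take $\delta=N^{-1/\gamma_0}$ and write $\gamma_0=p-1+2\alpha$, so that $0<\alpha<\min(\nu,1)$. By the spectral formula, $x\mapsto K_x$ is Hölder continuous of every order below $\min(\nu,1)$. So is $\Phi$, and hence $\int\|\hat\Phi\|^2|\omega|^{2\alpha}d\omega<\infty$. As $\min(t^2,1)\le t^{\gamma_0}$, we get $e(\delta)\le C\delta^{\gamma_0}$. This gives (c).

*Step 4: extrapolation.* Put $f=\sum_{j=1}^d\theta_jf_j-sf_0$. Then $f=K\rho$, where $\rho$ is supported on $G\cup Z$ and has total variation at most $C$. Moreover, $f(y_i)=\delta f_0(y_i)$ for $i\le N$, while $f$ vanishes at the other $y_i$ and on $G$. Let $u=S_\tau f$. The Cauchy–Schwarz inequality gives

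$$c_1\delta=\langle\ell,u\rangle+\sum\alpha_i(f-u)(y_i)\le C\Big(e(\delta)+\frac1N\Big)^{1/2}\Big(\|u\|^2+\sum(f-u)^2(y_i)\Big)^{1/2}.$$

Using (3.1) with $h=f$ and with $h=u$, and then (3.10), we find

$$\int u\,d\rho=\langle u,f\rangle=\|u\|^2+\int(f-u)^2d\tau\ge ca\,\delta M_N .$$

Let $h_N$ be $f/(2\delta)$ truncated to $[-1,1]$. The truncation has no effect on the support of $\tau$. Hence $|S_\tau h_N(z)|\ge caM_N$ for some $z\in G\cup Z$. For $y\in G$, contractivity on $L^2(\tau)$ and (3.10) give $|S_\tau h_N(y)|\le a^{-1/2}$. Since $M_N\to\infty$, the point $z$ lies in $Z$ for large $N$. ∎

*Proof of Theorem 2. Sufficiency.* We show that, for any kernel, (2.2) with an exponent $q\le2$ implies $P(q)$. Theorem 1 then gives $P(\gamma)$, and hence $P(q)$ for all $q\ge\gamma$.

Let all responses be zero, and add one observation at $x$ with response $1$. By (3.4) the fitted value at $x_i$ is $\lambda w_{ni}(x)/(\lambda+v_n(x))$. So (2.2) yields $\sum|w_{ni}(x)|^q\le C$.

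By (3.3), $v_n(x)\to0$. By (3.2), both the bias and $\sum w_{ni}^2(x)$ tend to zero. Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is $\varepsilon_iI_{\{|\varepsilon_i|\le T\}}$ minus its mean. Then $\sum w_{ni}(x)\varepsilon_i'\to0$ in mean square. The von Bahr–Esseen inequality gives

$$E\Big|\sum w_{ni}(x)\varepsilon_i''\Big|^q\le C\,E|\varepsilon|^qI_{\{|\varepsilon|>T\}},$$

which is small for large $T$, uniformly in $n$.

*Necessity.* Let $q<\gamma$. Lemma 3(c) with $\gamma_0>q$ gives, for all $G$ and $Q$,

$$\limsup_{N\to\infty}\ M_N\Big/\sum_{k\le N}k^{-1/q}=\infty.\tag{3.11}$$

Only this will be used. Let $w_k^*$ be the $k$th largest of the numbers $|w_{ni}(x)|$, and put $\Theta_n=\max_kk^{1/q}w_k^*$. This is a continuous function of the design sequence and of $x$, that is, a continuous function on the compact space $A^\infty\times A$.

For each $T$ the open set $\{\sup_n\Theta_n>T\}$ is dense. To see this, fix an initial segment of the design, with point set $G$, and a small cube $Q$ disjoint from $G$ near any prescribed point. Append $y_1,\dots,y_{2N}$ and $N$ copies of each point of $G$. The resulting design has $n\le CN$ points, and (3.10) holds with $a$ independent of $N$. By (3.9), at some $x\in Q$,

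$$cM_N\le\sum|w_{ni}(x)|\le\Theta_n\sum_{k\le n}k^{-1/q}.$$

So (3.11) proves the density. Dense design sequences also form a residual set. By Baire's theorem there are a dense sequence and a point $x$ with $\sup_n\Theta_n=\infty$.

For each $j$ choose $n_j$, $k_j$ and $t_j$ such that at least $k_j$ of the numbers $|w_{n_ji}(x)|$ are at least $t_j$, and $k_jt_j^q\ge2^jj^q$. By (3.2) the $t_j$ are bounded, so $\sum1/k_j<\infty$. For a small $c$, let the symmetric error law give mass $c/k_j$ to the pair $\pm j/t_j$ for each $j$, and the remaining mass to $0$. Its $q$th moment is finite. By Lévy's inequality, when $g=0$,

$$P\{|g_{n_j}(x)|\ge j\}\ge\tfrac12P\Big\{\max_i|w_{n_ji}(x)\varepsilon_i|\ge j\Big\}\ge\tfrac12(1-e^{-c}).\qquad∎$$

*Proof of Theorem 3. Sufficiency.* We show that, for any universal kernel, (2.2) implies $U(r,r)$. This is enough: $U(s,s)$ implies $U(q,r)$ for $r\le s\le q$, and Theorem 1 applies with $s=\max(r,\gamma)$. The argument is of leave-one-out type, as in Zhang [19].

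Add an independent pair $(X_0,Y_0)$, keep the ridge, and call the new estimate $g^+$. Exchangeability and (2.2) give $E|g^+(X_0)|^r\le B^rE|Y|^r$. By (3.4),

$$g^+(X_0)=\frac{\lambda_ng_n(X_0)+v_n(X_0)Y_0}{\lambda_n+v_n(X_0)}.$$

Since $v_n/\lambda_n$ is bounded, we obtain for every response variable

$$E|g_n(X_0)|^r\le C\,E|Y|^r.\tag{3.12}$$

By truncation and universality, write $Y=f(X)+\varepsilon+Y''$. Here $f\in H$, the variable $\varepsilon$ is bounded with $E(\varepsilon\mid X)=0$, and $E|Y''|^r$ is arbitrarily small. By (3.12) and Jensen's inequality, the contribution of $Y''$ to $g_n(X_0)-g(X_0)$ is small in $L^r$, uniformly in $n$.

By (3.2) and Hoeffding's inequality, the remaining error has conditional $r$th absolute moment at most $Cv_n(X_0)^{r/2}$, given all the $X_i$. Almost surely $N_n(X_0,a)/n$ has a positive limit for every $a>0$. So $v_n(X_0)\to0$ by (3.3) and (2.4), and bounded convergence completes the argument.

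*Necessity.* Write $g_n[f]$ for the estimate with responses $f(X_i)$. Fix a probability measure $\mu_0$ with finite support $G$, a cube $Q$ disjoint from $G$, and $\eta\in(0,1/2)$. Put $t=n/\lambda_n$, which tends to infinity, and $N=\lfloor t/\log^2t\rfloor$. Using Lemma 3, define for $z\in Z$

$$\mu_1=(1-\eta)\mu_0+\frac\eta{2N}\sum\delta_{y_i},\qquad\mu=\Big(1-\frac1t\Big)\mu_1+\frac1t\,\delta_z .$$

In a sample of size $n$ from $\mu$, let $J$ be the number of points equal to $z$. Let $\tau$ be the counting measure of the other points, divided by $\lambda_n$. The law of $(J,\tau)$ does not depend on $z$.

The variable $\beta=J/\lambda_n$ has mean $1$ and second moment at most $1+1/\lambda_n$. By the Paley–Zygmund and Markov inequalities, $1/2\le\beta\le C$ with probability at least $c$. In that case $J\le n/2$ for large $n$. Given such a $J$, each of the $O(t)$ atoms of $\mu_1$ has expected count at least $c\log^2t$. By Chernoff's bound, with conditional probability tending to one,

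$$t\mu_1/4\le\tau\le2t\mu_1 .$$

These bounds imply (3.10) with $a$ independent of $n$. Since $Z$ is a fixed finite set, we can choose a nonrandom $z$ such that, with probability at least $c$, all these bounds hold and $|S_\tau h_N(z)|\ge cM_N$.

On this event (3.4) gives $|g_n[h_N](z)|\ge cM_N-1$. Therefore, for large $n$,

$$\Big(E\int|g_n[h_N]|^rd\mu\Big)^{1/r}\ge cM_Nt^{-1/r}\sup|h_N|.\tag{3.13}$$

Next let $f\in C(A)$ equal $1$ at $z$ and $0$ on the support of $\mu_1$. By (3.4), $g_n[f]=\beta u_z/(1+\beta u_z(z))$, where $u_z$ is formed from the points other than $z$. The integral $\int|u_z|\,d\tau$ is the sum of the absolute weights of those points at $z$, so it is at least $|S_\tau h_N(z)|$. On our event $\mu\ge\tau/(4t)$. Hence

$$E\int|g_n[f]|\,d\mu\ge cM_N/t=cM_Nt^{1/q-1}\|f\|_{L^q(\mu)}.\tag{3.14}$$

Take $\gamma_0$ close to $\gamma$ in Lemma 3(c). If $r>\gamma'$, then $M_Nt^{-1/r}\to\infty$. If $q<\gamma$, then $M_Nt^{1/q-1}\to\infty$.

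Consider the case $q<\gamma$. Let $O_T$ be the set of probability measures $\mu$ such that $E\int|g_n[f]|\,d\mu>T\|f\|_{L^q(\mu)}$ for some $n$ and some $f\in C(A)$. It is open in the weak topology. It is dense by (3.14), because $\mu_0$ and $\eta$ were arbitrary. By Baire's theorem some $\mu$ lies in every $O_T$. For this $\mu$, the bounded operators $f\mapsto g_n[f]$ from $L^q(\mu)$ to $L^1(\mu^{n+1})$ have unbounded norms. The Banach–Steinhaus theorem provides the required $g$.

If $r>\gamma'$, use (3.13) in the same way, with operators from $C(A)$ to $L^r(\mu^{n+1})$. ∎

*Proof of Theorem 4.* The two preceding proofs used the Matérn form only through (2.2) and the growth of $M_N$. Every kernel satisfies (2.2) with $r=2$, so Lemma 3(a) gives (i). For $p=2$ and $q=1$, Lemma 3(b) gives (3.11) and makes the factor in (3.14) tend to infinity. This proves (ii).

For (iii) we work on the torus $(R/2\pi Z)^2$, which contains $A$. This does not affect the weights. The integrand defining $\psi$ is nonnegative, and the range $h\ge4/|\omega|$ gives $\psi(\omega)\ge c\omega^2\log^2|\omega|$ for large $|\omega|$. So the series (2.5) converges absolutely, and $K$ is continuous. Its space $H$ contains all trigonometric polynomials, so $K$ is universal. It remains to prove (2.2) for every exponent in $(1,\infty)$. By symmetry it suffices to treat $s=r'$ with $1<r<2$.

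The kernel $K$ inverts $L=1+T_b^{(1)}+T_b^{(2)}$, where $b(h)=\log^+(1/h)$ and the superscript indicates the coordinate. Put $h_0=e^{-2/(r-1)}$ and

$$b_r(h)=b(h)\quad(h\le h_0),\qquad b_r(h)=b(h_0)(h_0/h)^{r-1}\quad(h>h_0).$$

Then $b_r$ satisfies the hypotheses of Lemma 1, and

$$\int_{h_0}^\infty b(h)\frac{dh}h=\frac2{(r-1)^2}=\int_{h_0}^\infty b_r(h)\frac{dh}h .$$

The second derivative therefore cancels in $T_b-T_{b_r}$. What remains is convolution with a finite signed measure, which is bounded on $L^r$. Consequently, for some constant $C_r$, we have $\int\varphi(u)(L+C_r)u\,dx\ge0$ for all smooth $u$. Mollifying as in the proof of Theorem 1, we see that the continuous kernel $K^*$ which inverts $L+C_r$ satisfies (3.8).

Let $\tau$ have finite support, let $f$ vanish off this support, and let $\|f\|_{L^s(\tau)}=1$. Apply Lemma 2 to the kernel $K^*$ and the measure $\tau+dx$. The smoothed version $u_1$ of $f$ has norm at most $1$ in both $L^s(\tau)$ and $L^s(dx)$. In terms of the inner product of $H$, it satisfies

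$$\langle u_1,h\rangle+(C_r+1)\int u_1h\,dx=\int(f-u_1)h\,d\tau\qquad(h\in H).$$

Put $u_2=S_\tau f-u_1$. Subtracting the last equation from (3.1), with $h=u_2$, gives

$$\|u_2\|^2+\int u_2^2\,d\tau=(C_r+1)\int u_1u_2\,dx\le C\|u_2\|.$$

Here we used $s>2$ and $\|u_2\|_{L^2(dx)}\le\|u_2\|$. Thus $\int u_2^2\,d\tau$ and $\sup|u_2|\le C\|u_2\|$ are bounded by constants depending only on $r$. The same then holds for $\|u_2\|_{L^s(\tau)}$, and hence for $\|S_\tau f\|_{L^s(\tau)}$. This is (2.2) with exponent $s$. ∎

The corollary follows from (3.2), the von Bahr–Esseen inequality, and (2.3) with $r=\gamma$.
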